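# FDR Control under Unknown Stock Dependence: Hedged Selection and the Price of Diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse index tracking, the $p$ candidate stocks outnumber the $n$ samples, and their dependence is strong and unknown. We show that the T-Rex selector with nearest neighbors penalization, which was designed for this setting, can have a false discovery rate (FDR) that tends to one. We then show that a sign condition can replace knowledge of the dependence. Under symmetric noise, the proposed hedged selector controls the FDR for all $n$ and $p$ if either the index weights or the partial correlations of the stocks are nonnegative. It requires no sparsity, moment conditions, or covariance estimate. For Gaussian returns and large $p/n$, the smallest partial correlation that a valid method can detect has order $\big(\sqrt{\log p}+\kappa\sqrt{\log (p/n)}\big)/\sqrt n$. Here, $\kappa$ is the maximum diversification ratio of the market divided by the idiosyncratic share of the stock's volatility. The hedged selector attains this rate. If each sign condition may fail just once, even a constant partial correlation is undetectable for $p\gg n^2$.

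## I. Introduction

A sparse tracking portfolio reproduces an index with few stocks. Machkour, Palomar, and Muma [1] proposed to choose these stocks by controlling the FDR, so that an error level takes the place of a sparsity parameter. This calls for a guarantee that holds for $p>n$ under dense, overlapping, and unknown dependence.

Existing methods do not provide one, because they

1. need $n\ge p$ [5], a known predictor distribution [6], or, for an unknown Gaussian distribution, $n>2p$ or a known sparse graph [7],
2. rely on sparsity and asymptotics [8], or on a user-supplied norm bound that cannot in general be learned from the data [9], or
3. need null variables to behave like synthetic dummies [1]–[3]. A recent dependence-adaptive variant is evaluated empirically and leaves finite-sample guarantees open [4].

This paper uses the no-shorting rule as the source of the guarantee. Its contributions are

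1. a counterexample to the FDR theorem of [1] (Proposition 1),
2. finite-sample FDR control under either of two sign conditions, one allowing arbitrary stock returns and the other an arbitrary response (Theorem 1),
3. power guarantees without sparsity or restricted eigenvalue conditions, also for nonlinear responses (Theorems 2 and 3), and
4. lower bounds for all selectors, which determine the cost of not knowing the covariance (Theorem 4 and Corollary 1).

This cost grows with how well the market can be diversified. The common movement of stocks, which invalidates dummies, is what gives the proposed test its power.

Several earlier ideas enter. Baraud, Huet, and Laurent [10] test convex hypotheses along directions in a polar cone. Hore et al. [11] give finite-sample conditional independence tests under monotonicity, using pairs of samples whose confounders are ordered. Sign constraints are known to regularize estimation under positive correlation [12], [13]. Nearly orthogonal test directions are used in [9], [14], and [9] derives optimal rates under a known $\ell_1$ bound. Validity under either of two regression models is studied in [15]. Our main lower bound adapts a mixture argument of Cai and Guo [16] to both sign conditions and to the FDR.

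*Organization:* Section II revisits the T-Rex selector. Section III introduces the hedged selector, Section IV analyzes its power, and Section V proves the lower bounds.

*Notation:* The stock returns are $X=[x_1\cdots x_p]\in\mathbb R^{n\times p}$, with $p\ge3$, nonzero columns, and rows $x_{(t)}$. The response is $y\in\mathbb R^n$. The matrix $X_{-j}$ omits column $j$, $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean norm. A random vector is *sign-symmetric* if changing the signs of any fixed set of its entries preserves its law.

## II. The Dependency-Aware T-Rex Selector Revisited

For the active set $\mathcal A$ and a selected set $\widehat{\mathcal A}$, let
$$
\mathrm{FDP}:=\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{\max\{1,|\widehat{\mathcal A}|\}},\qquad 
\mathrm{TPP}:=\frac{|\widehat{\mathcal A}\cap\mathcal A|}{\max\{1,|\mathcal A|\}}.
$$
Their expectations are the FDR and the true positive rate (TPR). The target level $\alpha\in(0,1)$ is fixed throughout.

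A T-Rex experiment appends $L$ standard normal dummies to $X$, normalizes the columns, and runs LARS [17] until $T$ dummies have entered. With infinitely many experiments, the relative occurrence $\Phi(j)$ is the probability, given the data, that variable $j$ has entered.

Let $\mathrm{Gr}(j)$ contain the other variables whose absolute correlation with $x_j$ is at least $\rho_{\rm thr}$. The method of [1] sets
$$
\Phi^{\rm NN}(j):=\frac{\Phi(j)}{2-\min_{j'\in \mathrm{Gr}(j)}|\Phi(j)-\Phi(j')|},
$$
or $\Phi^{\rm NN}(j):=\Phi(j)/2$ if $\mathrm{Gr}(j)=\varnothing$. It selects the variables whose $\Phi^{\rm NN}$ exceeds the lowest voting level in $[0.5,1)$ at which an FDP estimate is at most $\alpha$. For $T=1$ and voting level $0.5$, this estimate is
$$
\frac{\sum_{j\in\widehat{\mathcal A}}\big(1-\Phi^{\rm NN}(j)\big)+\big(p-\sum_{j=1}^p\Phi^{\rm NN}(j)\big)/L}{\max\{1,|\widehat{\mathcal A}|\}}. \tag{1}
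$$
Theorem 1 of [1] asserts FDR control for every choice of $(\rho_{\rm thr},T,L)$, provided that the second term of the numerator is positive.

**Proposition 1 (Loss of FDR control).** *Let $F,\xi_1,\xi_2,\xi_3,\xi_5,\epsilon$ be independent $\mathcal N(0,I_n)$ vectors, and let*
$$
x_i=\frac{F+\xi_i}{\sqrt2}\ \ (i\le3),\quad x_4=F,\quad x_5=0.9F+\sqrt{0.19}\,\xi_5,\quad y=\frac{x_1+x_2+x_3}{3}+\epsilon .
$$
*For $(\rho_{\rm thr},T,L)=(0.8,1,n)$, the FDR of the above method tends to one as $n\to\infty$.*

*Proof.* All statements hold with probability tending to one. The covariance with $y$ is $1/\sqrt2$ for $x_4$ and at most $2/3$ for the other stocks. Hence, $x_4$ enters first.

Consider the LARS path on $x_1,\dots,x_4$ alone. Index it by the largest absolute inner product $C$ between a normalized column and the residual. The residual is $e+q(C)$, where $e$ is the least squares residual, $q(C)$ lies in the span of the four columns, and $\|q(C)\|=O_P(1)\,C$ uniformly in $C$. The full path agrees with this path until $x_5$ or a dummy reaches absolute inner product $C$.

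The normalized dummies $d_l$ have projections of norm $o_P(1)$ on this span, uniformly in $l$. A dummy therefore reaches $C$ before $C$ falls to $C_0:=\max_l|d_l^\top e|/2$, and $C_0\to\infty$ in probability. Since $\xi_5$ is independent of this path, the absolute inner product of the normalized $x_5$ is at most $(0.9+o_P(1))C+O_P(1)$. This is below $C$ for all $C\ge C_0$.

Thus, $\Phi(4)\to1$ and $\Phi(5)\to0$ in probability. Moreover, $\mathrm{Gr}(4)=\{5\}$ and $\mathrm{Gr}(i)=\varnothing$ for $i\le3$. At level $0.5$, only the null variable $4$ is selected, and (1) tends to zero with a positive second term. This level is therefore chosen, and the FDP equals one. ∎

The proof in [1] imports an inequality from [2], where it rests on the assumption that nulls enter like dummies. The example violates that assumption. It concerns prescribed $(\rho_{\rm thr},T,L)$, as the theorem does, and makes no claim about their automatic calibration.

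## III. Proposed: The Hedged Selector

This section defines two data models, constructs a test for each stock, and proves FDR control.

### A. Stock Returns Data Models

**Model I (nonnegative weights).** The matrix $X$ is arbitrary, and $y=Xw+\epsilon$, where $w\ge0$ and $\epsilon$ is sign-symmetric given $X$. Stock $j$ is null if $w_j=0$.

**Model II (nonnegative partial correlations).** The law of $y$ given $X$ is arbitrary. The matrix $X$ has a density that depends only on the $n$ numbers $x_{(t)}^\top\Theta x_{(t)}$. Here, $\Theta$ is an unknown positive definite matrix with nonpositive off-diagonal entries. Stock $j$ is null if $y$ and $x_j$ are independent given $X_{-j}$.

Model I is the model of [1] with symmetric noise. Model II contains centered Gaussian returns, multivariate $t$ returns, and Gaussian returns scaled by any independent positive volatility process. For Gaussian returns, the condition on $\Theta$ is total positivity (MTP$_2$), an established model for stocks [18]. It leaves $p(p+1)/2$ parameters free and permits any dependency graph.

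### B. Test Design

Fix $j$, and let $Z=(z_{ti})$ be $X_{-j}$ with its columns $z_i$ scaled to unit norm. The test takes an ordered pair $(u,v)$, which is either $(y,x_j)$ or $(x_j,y)$. From $v$, it builds a direction along which every long-only portfolio of the other stocks has a nonpositive component. It then checks whether $u$ has a significantly positive component. Put
$$
\Lambda:=\sqrt{8\log(2p)},\qquad \lambda:=\sqrt{2\log\big((1+p/n)\log p\big)} .
$$
Ties below are resolved by taking the solution of least norm.

1. **Market direction.** Choose $f\in[-1,1]^n$ to maximize $M:=\min_i z_i^\top f$. If $M<2\Lambda$, return $P_j(u,v):=1$.
2. **Residual direction.** Choose $r$ to maximize $v^\top r$ subject to $\|r\|\le\sqrt n$, $\|r\|_\infty\le\lambda$, and $\|Z^\top r\|_\infty\le\lambda$.
3. **Hedge.** Set $a:=r-(\lambda/M)f$. Then $Z^\top a\le0$.
4. **Noise bound.** With $\Gamma:=3\sqrt n\,\|u\|/M$ and $\zeta:=\max_{t,i}|a_tz_{ti}|$, set
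$$
S:=\min_{c\ge0,\ \|c\|_1\le\Gamma}\|a\circ(u-Zc)\|+2\Lambda\Gamma\zeta .
$$
5. **p-value.** With $0/0:=0$, return
$$
P_j(u,v):=\min\Big\{1,\ p^{-3}+\exp\Big(-\frac{(a^\top u)_+^2}{2S^2}\Big)\Big\}.
$$

The three optimization problems are convex, and $S=0$ implies $a^\top u=0$. The term $p^{-3}$ pays for a confidence bound on nuisance parameters, as in [19].

**Lemma 1 (Valid p-value).** *Suppose that $u=X_{-j}\gamma+e$, where $\gamma\ge0$ and $e$ is sign-symmetric given $(X_{-j},v)$. Then $\mathbb P(P_j(u,v)\le q)\le q$ for all $q\in[0,1]$. This remains true for any other $\lambda>0$ and any function $r$ of $(X_{-j},v)$ with $\|Z^\top r\|_\infty\le\lambda$.*

*Proof.* Condition on $(X_{-j},v)$, which fixes $Z$, $f$, and $a$. We may assume $M\ge2\Lambda$. Write $u=Z\tilde\gamma+e$ with $\tilde\gamma\ge0$. Hoeffding's inequality for random signs [20] gives, for every fixed $b\in\mathbb R^n$ and $x>0$,
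$$
\mathbb P\big(b^\top e>x\|b\circ e\|\big)\le e^{-x^2/2}. \tag{2}
$$
Apply (2) with $x=\Lambda$ to $-f$ and to the vectors $\pm a\circ a\circ z_i$. Outside an event of probability at most $2p\,e^{-\Lambda^2/2}\le p^{-3}$,
$$
-f^\top e\le\Lambda\|e\|,\qquad \max_i|(a\circ a\circ z_i)^\top e|\le\Lambda\zeta\|a\circ e\|. \tag{3}
$$

Assume (3). Since $\tilde\gamma\ge0$,
$$
M\|\tilde\gamma\|_1\le f^\top u-f^\top e\le\sqrt n\|u\|+\Lambda\big(\|u\|+\|\tilde\gamma\|_1\big).
$$
Together with $2\Lambda\le M\le\sqrt n$, this yields $\|\tilde\gamma\|_1\le\Gamma$. For every $c$ that is feasible in Step 4,
$$
\begin{aligned}
\|a\circ e\|^2&=(a\circ e)^\top\big(a\circ(u-Zc)\big)+\sum_i(c_i-\tilde\gamma_i)(a\circ a\circ z_i)^\top e\\
&\le\|a\circ e\|\,\big(\|a\circ(u-Zc)\|+2\Gamma\Lambda\zeta\big).
\end{aligned}
$$
Hence, $S\ge\|a\circ e\|$.

The hedge gives $a^\top u=a^\top Z\tilde\gamma+a^\top e\le a^\top e$. Applying (2) to $b=a$, we obtain $\mathbb P(a^\top u/S>x)\le p^{-3}+e^{-x^2/2}$ for all $x>0$. The right side is continuous, so the bound also holds for the event $\{a^\top u/S\ge x\}$. This proves the claim. ∎

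### C. Algorithm and FDR Control

**Algorithm 1 (Hedged selector).**

1. **Input:** $\alpha$, $X$, $y$, and a mode: I, II, or joint.
2. **For** $j=1,\dots,p$, set $P_j:=P_j(y,x_j)$ in mode I and $P_j:=P_j(x_j,y)$ in mode II. In joint mode, take the larger of the two.
3. **Compute** the largest $R\ge0$ such that at least $R$ of the $P_j$ are at most $\alpha R/(pH_p)$, where $H_p:=\sum_{i=1}^p1/i$.
4. **Output:** $\widehat{\mathcal A}:=\{j:P_j\le\alpha R/(pH_p)\}$.

Portfolio weights can then be fitted on $\widehat{\mathcal A}$ as in [1]. The guarantee concerns the set $\widehat{\mathcal A}$.

**Theorem 1 (FDR control).** *For all $n\ge1$ and $p\ge3$, Algorithm 1 has $\mathrm{FDR}\le\alpha$ under Model I in mode I and under Model II in mode II. In joint mode, it has $\mathrm{FDR}\le\alpha$ under either model.*

*Proof.* Let $j$ be null. In Model I, $y=X_{-j}w_{-j}+\epsilon$, so Lemma 1 applies to $(y,x_j)$.

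In Model II, put $\gamma_i:=-\Theta_{ji}/\Theta_{jj}\ge0$ and $e:=x_j-X_{-j}\gamma$. Completing the square shows that $x_{(t)}^\top\Theta x_{(t)}$ equals $\Theta_{jj}e_t^2$ plus a function of $X_{-j}$. Thus, $e$ is sign-symmetric given $X_{-j}$. Since $j$ is null, further conditioning on $y$ does not change its law. Lemma 1 therefore applies to $(x_j,y)$.

Enlarging a valid p-value keeps it valid. Steps 3 and 4 form the Benjamini–Yekutieli procedure, which has $\mathrm{FDR}\le\alpha$ whenever the null p-values are valid, whatever their dependence [21, Theorem 1.3]. ∎

## IV. Power of the Hedged Selector

### A. Linear Index Model

Let $\mathcal G$ be the class of models with independent rows $x_{(t)}\sim\mathcal N(0,\Sigma)$ and $y=Xw+\epsilon$, where $\Sigma^{-1}$ has nonpositive off-diagonal entries and $w\ge0$. The noise $\epsilon$ is independent of $X$ and has i.i.d. centered, nondegenerate Gaussian entries. Both Model I and Model II hold in $\mathcal G$. Variances and correlations below refer to a single row.

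The maximum diversification ratio [22] is
$$
D(\Sigma):=\max_{c\ge0,\ c\ne0}\frac{\sum_ic_i\sqrt{\Sigma_{ii}}}{\sqrt{c^\top\Sigma c}} .
$$
It equals $\sqrt p$ for independent stocks. If some random variable has correlation at least $1/d$ with every stock, then $D(\Sigma)\le d$ by the Cauchy–Schwarz inequality. Further, let
$$
\tau_j^2:=\frac{\operatorname{Var}(x_j\mid X_{-j})}{\operatorname{Var}(x_j)},\qquad
\sigma_j^2:=\frac{\operatorname{Var}(y\mid X_{-j})}{\operatorname{Var}(y)},\qquad
\rho_j:=\operatorname{corr}(x_j,y\mid X_{-j}).
$$
In standardized units, $\rho_j=w_j\tau_j/\sigma_j$. Write $D=D(\Sigma)$. Define $\kappa_j$ as $D/\sigma_j$ in mode I, as $D/\tau_j$ in mode II, and as the larger of the two in joint mode.

**Theorem 2 (Power).** *Consider a sequence of models in $\mathcal G$ with $p\ge n\to\infty$, and sets $\mathcal J$ of $s\ge1$ stocks. Suppose that $D^2\log^3p=o(n\min\{\tau_j^2,\sigma_j^2\})$ uniformly in $j\in\mathcal J$. If, for a fixed $\delta>0$,*
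$$
\sqrt n\,\rho_j\ge(1+\delta)\sqrt{2\log\frac{p\log p}{s}}+3\kappa_j\lambda\qquad\text{for all }j\in\mathcal J, \tag{4}
$$
*then $\mathbb E|\widehat{\mathcal A}\cap\mathcal J|/s\to1$.*

The remaining stocks need not be null, so the index may contain all $p$ of them.

*Proof.* Fix any sequence of indices $j\in\mathcal J$ and an ordering $(u,v)$ used by the mode. The test is scale invariant, so we take all variances to be one. The population regressions of $x_j$ and $y$ on $X_{-j}$ both have nonnegative coefficients. Hence,
$$
u=X_{-j}\gamma+\tau\xi,\qquad v=X_{-j}\gamma'+\tau' g,\qquad \xi=\rho g+\sqrt{1-\rho^2}\,g',
$$
where $\gamma,\gamma'\ge0$, $\{\tau,\tau'\}=\{\tau_j,\sigma_j\}$, and $\rho=\rho_j$. The vectors $g,g'$ are standard normal and independent of each other and of $X_{-j}$.

The definition of $D$ gives $\|\gamma\|_1,\|\gamma'\|_1\le D$, and we have $D/\tau\le\kappa_j$. Also, $\lambda\to\infty$ and $\lambda=O(\sqrt{\log p})$. By Gaussian tail bounds, $\|u\|$ and all $\|x_i\|$ are uniformly $(1+o_P(1))\sqrt n$. Likewise, $\|X_{-j}\gamma\|\le(1+o_P(1))\sqrt n$ and $\max_{t,i}|z_{ti}|=O_P(\sqrt{\log p/n})$.

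*Step 1: The hedge is small.* Let $c^*$ minimize $c^\top\Sigma c$ over the unit simplex. The minimum is $D^{-2}$, and optimality gives $(\Sigma c^*)_i\ge D^{-2}$ for all $i$. So $Xc^*$ has correlation at least $1/D$ with every stock.

For $f_0:=\operatorname{sign}(Xc^*)$, each $x_i^\top f_0$ is a sum of $n$ i.i.d. sub-Gaussian terms with mean at least $\sqrt{2/\pi}/D$. The deviations are uniformly $O_P(\sqrt{n\log p})=o_P(n/D)$. Since $f_0$ is feasible, with probability tending to one,
$$
M\ge\frac{3\sqrt n}{4D}\ge2\Lambda,\qquad \|a-r\|_\infty\le\frac{4D\lambda}{3\sqrt n}=o(1). \tag{5}
$$

*Step 2: The direction retains the signal.* Condition on $X_{-j}$. The set
$$
\mathcal Q:=\{h:\|h\|_\infty\le\lambda,\ \|Z^\top h\|_\infty\le\lambda\}
$$
is an intersection of fewer than $n+p$ symmetric slabs. By Šidák's inequality [23], its Gaussian measure is at least the product of theirs. Thus,
$$
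\mathbb P(g\in\mathcal Q)\ge\big(1-e^{-\lambda^2/2}\big)^{n+p}\ge e^{-2n/\log p}.
$$
Every 1-Lipschitz function $\phi$ satisfies $\mathbb P(\phi(g)\le\mathbb E\phi(g)-x)\le e^{-x^2/2}$ for $x\ge0$ [24, Theorem 5.6]. Taking $\phi=\operatorname{dist}(\cdot,\mathcal Q)$ and $x=\mathbb E\phi(g)$ gives $\mathbb E\phi(g)\le2\sqrt{n/\log p}$.

Project $g$ onto $\mathcal Q$ and, if necessary, shrink the result to norm $\sqrt n$. This gives a feasible $r_0$ with $g^\top r_0=(1-o_P(1))n$. Every feasible $h$ satisfies
$$
|h^\top X_{-j}\gamma'|\le\lambda D\max_i\|x_i\|=o_P(\tau' n).
$$
Therefore, $v^\top r\ge v^\top r_0$ implies $g^\top r\ge(1-o_P(1))n$. With (5), we obtain
$$
g^\top a\ge(1-o_P(1))n,\qquad \|a\|\le(1+o_P(1))\sqrt n,\qquad \|a\|_\infty\le2\lambda .
$$

*Step 3: Numerator.* By (5), with probability tending to one,
$$
a^\top X_{-j}\gamma\ge-\lambda D\max_i\|x_i\|-\frac{\lambda\sqrt n}{M}\|X_{-j}\gamma\|\ge-\tfrac52D\lambda\sqrt n. \tag{6}
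$$
Since $a$ is independent of $g'$, we have $a^\top g'=O_P(\sqrt n)$. Consequently,
$$
\frac{a^\top u}{\tau\sqrt n}\ge(1-o_P(1))\sqrt n\rho-\tfrac52\kappa_j\lambda-O_P(1).
$$

*Step 4: Denominator.* Put $\tilde\gamma_i:=\gamma_i\|x_i\|$. We have $M\|\tilde\gamma\|_1\le f^\top X_{-j}\gamma\le3\sqrt n\|u\|$ with probability tending to one, so $\tilde\gamma$ is feasible in the definition of $S$. Furthermore, $\Gamma=O_P(D\sqrt n)$ and $\zeta=O_P(\log p/\sqrt n)$. Hence,
$$
S\le\tau\|a\circ\xi\|+O_P(D\log^{3/2}p)=\tau\|a\circ\xi\|+o_P(\tau\sqrt n). \tag{7}
$$
Given $a$, the variable $\|a\circ g'\|^2$ has mean $\|a\|^2$ and variance at most $8\lambda^2\|a\|^2$. Also, $\|a\circ g\|\le2\lambda\|g\|$. It follows that $S\le\tau\sqrt n\,(1+o_P(1)+3\rho\lambda)$.

*Step 5: Selection.* Let $t_s:=\sqrt{2\log((p\log p)/s)}$, which diverges. For every small fixed $\delta'>0$, with probability tending to one,
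$$
\frac{a^\top u}{S}\ge\frac{(1-\delta')\sqrt n\rho-\frac52\kappa_j\lambda-\delta't_s}{1+\delta'+3\rho\lambda}.
$$
The right side increases in $\rho$. At the value of $\rho$ that gives equality in (4), we have $\rho\lambda\to0$. For small $\delta'$, the ratio is thus eventually at least $(1+\delta/2)t_s$, and
$$
P_j\le p^{-3}+\Big(\frac{s}{p\log p}\Big)^{1+\delta}\le\frac{\alpha s}{2pH_p}.
$$
The sequence $j$ was arbitrary, so the fraction of $\mathcal J$ that meets this bound tends to one in probability. Once at least $s/2$ stocks meet it, Algorithm 1 selects all of them. ∎

### B. Arbitrary Responses

In mode II, a different residual direction gives power without a response model. Suppose that $|y_t|\le1$. This can be arranged by a bounded transformation such as the sign, under which nulls remain null.

Set $\nu:=\sqrt{\log(2p)}$ and $\lambda:=2\nu$. Replace Step 2 of the test by the recursion
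$$
q_t:=\sum_iz_{ti}\,e^{-V_{t,i}}\sinh R_{t-1,i},\qquad r_t:=\frac{y_t-\operatorname{sign}q_t}{2},\qquad t=1,\dots,n, \tag{8}
$$
where $R_{t,i}:=\nu\sum_{t'\le t}r_{t'}z_{t'i}$ and $V_{t,i}:=\nu^2\sum_{t'\le t}z_{t'i}^2$. This is hyperbolic cosine balancing [25], used as in defensive forecasting [26]. Arbitrary outcome regressions are treated under a sparse propensity model in [27].

**Theorem 3 (Model-free power).** *With (8), mode II controls the FDR under Model II. Suppose further that the rows of $(X,y)$ are i.i.d., that $X$ is as in $\mathcal G$, that $p\ge n\to\infty$, and that $\kappa_j^2\log^3p=o(n)$. Let $\xi$ be the standardized population residual of $x_j$ on $X_{-j}$. If*
$$
\sqrt n\,\mathbb E[y_1\xi_1]\ge14\,\kappa_j\sqrt{\log(2p)},
$$
*then $\mathbb P(j\in\widehat{\mathcal A})\to1$.*

*Proof.* By construction, $|r_t|\le1$ and $r_tq_t\le0$. The inequality $e^b\le b+e^{b^2}$ implies $\cosh(x+b)\le b\sinh x+e^{b^2}\cosh x$. The potential $\Psi_t:=\sum_ie^{-V_{t,i}}\cosh R_{t,i}$ therefore satisfies
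$$
\Psi_t\le\Psi_{t-1}+\nu r_tq_t\le\Psi_{t-1}.
$$
Since $\Psi_0<p$ and $V_{n,i}=\nu^2$, we get $e^{|R_{n,i}|}\le2pe^{\nu^2}=e^{2\nu^2}$. This means $\|Z^\top r\|_\infty\le\lambda$, so Lemma 1 and the proof of Theorem 1 apply.

The variable $\operatorname{sign}q_t$ depends only on $X_{-j}$ and earlier rows, and $\xi_t$ is independent of these. Thus, $\sum_t\xi_t\operatorname{sign}q_t$ has mean zero and variance at most $n$. The same holds for $f^\top\xi$. The proofs of (5)–(7) carry over unchanged, so
$$
a^\top\xi=\tfrac n2\,\mathbb E[y_1\xi_1]+O_P(\sqrt n),\qquad \|a\|_\infty\le1+o_P(1).
$$
By (6) and (7), and because $\kappa_j\ge1$,
$$
\frac{a^\top u}{S}\ge\frac{7\kappa_j\nu-5\kappa_j\nu-O_P(1)}{1+o_P(1)}\ge(2-o_P(1))\nu .
$$
Hence, $P_j\le p^{-3}+(2p)^{-2+o_P(1)}\le\alpha/(pH_p)$ with probability tending to one. ∎

## V. The Price of Diversification

This section shows that both terms in (4) are needed, and that the two sign conditions cannot both be dropped. The bounds apply to every selector, including randomized and computationally unbounded ones.

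Let $D\ge2$ and $\tau\in(0,1/2]$ now be given numbers, and put $\kappa:=D/\tau$. Let $\mathcal G(s,D,\tau)$ consist of the models in $\mathcal G$ with $D(\Sigma)\le D$, each paired with a set $\mathcal J$ of $s$ active stocks that satisfy $\tau_j\ge\tau$ and $\sigma_j\ge\tau/\sqrt s$.

### A. Hiding a Confounding Sector

Fix $\theta\in(0,1/10]$ and integers $1\le k\le m$. We define two kinds of laws for $(\xi,\eta,d)\in\mathbb R^{2+m}$.

Under $Q_*$, the pair $(\xi,\eta)$ is standard bivariate normal with correlation $\theta$, and $d\sim\mathcal N(0,I_m)$ is independent of it.

For a $k$-subset $\mathcal H$ of $\{1,\dots,m\}$, let $h:=\mathbf 1_{\mathcal H}/\sqrt k$. Under $Q_{\mathcal H}$,
$$
d=\sqrt\theta\,\xi h+d',\qquad \eta=\sqrt\theta\,h^\top d+\epsilon',
$$
where $\xi\sim\mathcal N(0,1)$, $d'\sim\mathcal N(0,I_m)$, and $\epsilon'\sim\mathcal N(0,1-\theta-\theta^2)$ are independent.

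The pair $(\xi,\eta)$ has the same law in both cases. Under $Q_{\mathcal H}$, however, its dependence passes entirely through the coordinates in $\mathcal H$.

**Lemma 2.** *Let $\bar Q$ be the average of $Q_{\mathcal H}^{\otimes n}$ over all $\mathcal H$. Then*
$$
\chi^2\big(\bar Q\,\|\,Q_*^{\otimes n}\big)\le\exp\big(k^2e^{5n\theta/k}/m\big)-1 .
$$

*Proof.* Under $Q_{\mathcal H}$, we have $\operatorname{Cov}(d)=I+\theta hh^\top$, and the covariances of $h^\top d$ with $(\xi,\eta)$ are $\sqrt\theta\,(1,1+\theta)$. After whitening $(\xi,\eta)$, the covariance matrix is $I$ under $Q_*$ and $I+\Delta_{\mathcal H}$ under $Q_{\mathcal H}$, where
$$
\Delta_{\mathcal H}=U_{\mathcal H}WU_{\mathcal H}^\top,\qquad W=\begin{pmatrix}0&c\\c&\theta\end{pmatrix},\qquad c^2=\frac{\theta(2-\theta^2)}{1-\theta^2}\le2.02\,\theta .
$$
The columns of $U_{\mathcal H}$ are a fixed unit vector in the whitened plane and $h$. In particular, $\Delta_{\mathcal H}$ has operator norm below one. For the densities $\varphi$ of these laws, Gaussian integration gives
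$$
\int\frac{\varphi_{\mathcal H}\varphi_{\mathcal H'}}{\varphi_*}=\det(I-\Delta_{\mathcal H}\Delta_{\mathcal H'})^{-1/2}.
$$
Put $x:=|\mathcal H\cap\mathcal H'|/k$ and $G:=U_{\mathcal H}^\top U_{\mathcal H'}=\operatorname{diag}(1,x)$. The determinant equals
$$
\det(I-WG)\det(I+WG)=(1-c^2x)^2-\theta^2x^2\ge1-5\theta x\ge e^{-10\theta x}.
$$
Hence, $1+\chi^2\le\mathbb E\exp(5n\theta|\mathcal H\cap\mathcal H'|/k)$ for independent uniform $\mathcal H,\mathcal H'$. The overlap is hypergeometric, so its moment generating function is at most that of a $\mathrm{Binomial}(k,k/m)$ variable [20, Theorem 4]. This gives the claim. ∎

### B. Lower Bounds

**Theorem 4 (Limits of FDR-controlled selection).**

*(i) Known covariance. Suppose that $p/s\to\infty$ and $s\log p=o(n)$, and fix $\delta\in(0,1)$. For every selector with $\mathrm{FDR}\le\alpha$ on $\mathcal G$, even one that is given $\Sigma$, some member of $\mathcal G(s,D,\tau)$ has $\mathcal J=\mathcal A$,*
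$$
\sqrt n\rho_j=(1-\delta)\sqrt{2\log(p/s)}\ \text{ on }\mathcal J,\qquad\text{and}\qquad \mathrm{TPR}\le\alpha+o(1).
$$

*(ii) Unknown covariance. Let $\ell:=\log\big(p/(ns\kappa^2)\big)$ satisfy $4\le\ell\le4n/(s\kappa^2)$. There is a member of $\mathcal G(s,D,\tau)$ with*
$$
\sqrt n\rho_j\ge\kappa\sqrt\ell/30\ \text{ on }\mathcal J
$$
*in which every selector with $\mathrm{FDR}\le\alpha$ on $\mathcal G$ satisfies $\mathbb P(\widehat{\mathcal A}\ne\varnothing)\le2\alpha+e^{-\ell/4}$.*

*(iii) Violated signs. Suppose that $n^2=o(p)$. Let a selector have $\mathrm{FDR}\le\alpha$ in all Gaussian linear models with at most one negative weight and at most one pair of stocks with negative partial correlation. Then $\mathbb P(\widehat{\mathcal A}\ne\varnothing)\le2\alpha+o(1)$ in a member of $\mathcal G(1,2,1/2)$ with $\rho_j=1/10$.*

*Proof of (i).* Take the stocks $F$ and $F+\xi_i$, $i<p$, built from independent standard normal variables. Form $s$ blocks of size $N:=\lfloor(p-1)/s\rfloor$ among the latter stocks, and draw one index $i_l$ uniformly from each block. Let $y=\omega\sum_lx_{i_l}+\epsilon$ with unit noise variance. Choose $\omega$ so that $\rho:=\omega/\sqrt{1+\omega^2}$ has the stated value. Then $D(\Sigma)\le\sqrt2$, $\tau_j^2=1/2$, and $\sigma_j^2\ge1/(1+2\rho^2s^2)\ge1/(4s)$ eventually. These models lie in $\mathcal G(s,D,\tau)$ and share the same $\Sigma$.

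Fix a block $l$ and condition on the other indices. The data are then equivalent to $X$ and $y':=(\omega\xi_{i_l}+\epsilon)/\sqrt{1+\omega^2}$. Compare their law with the one in which $y'$ is standard normal and independent of $X$. Under the true law, the log-likelihood ratio has mean
$$
-\tfrac n2\log(1-\rho^2)=(1-\delta)^2(1+o(1))\log N
$$
and variance $n\rho^2=O(\log N)$. So the likelihood ratio is at most $N^{1-\delta}$ with probability tending to one.

Call a block light if at most $N^{\delta/2}$ of its stocks are selected. Changing measure and averaging over $i_l$ gives
$$
\mathbb P\big(i_l\in\widehat{\mathcal A},\ \text{block }l\text{ is light}\big)\le o(1)+N^{1-\delta}\cdot N^{\delta/2}/N\to0 .
$$
At most $|\widehat{\mathcal A}|N^{-\delta/2}$ blocks are not light. Hence, $|\widehat{\mathcal A}\cap\mathcal A|\le o_P(s)+|\widehat{\mathcal A}|N^{-\delta/2}$. For fixed $c>0$, the FDP is therefore $1-o_P(1)$ on the event $\{\mathrm{TPP}>c\}$. This event must have probability at most $\alpha+o(1)$. Since $c$ is arbitrary, the TPR averaged over the indices is at most $\alpha+o(1)$, which proves (i).

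*Common construction for (ii) and (iii).* Let $m:=p-s-1$. Draw $(\xi,\eta,d)$ from $Q_*$ or $Q_{\mathcal H}$. Independently, draw $F\sim\mathcal N(0,1)$ and $g\sim\mathcal N\big(0,\frac12(I_s-\mathbf 1\mathbf 1^\top/s)\big)$. For positive constants $A,\beta,B$, one row of data consists of the stock $F$ and
$$
x_j=AF+\xi/\sqrt s+g_j\ \ (j\le s),\qquad x_i'=\beta F+d_i\ \ (i\le m),\qquad y=BF+\eta .
$$
With $\bar x:=\sum_jx_j/\sqrt s=\sqrt sAF+\xi$, the response follows a Gaussian linear model:
$$
y=\begin{cases}(B-\theta\sqrt sA)F+\theta\bar x+(\eta-\theta\xi)&\text{under }Q_*,\\ (B-\beta\sqrt{\theta k})F+\sqrt\theta\,h^\top x'+\epsilon'&\text{under }Q_{\mathcal H}.\end{cases} \tag{9}
$$
Under $Q_{\mathcal H}$, the precision matrix of the stocks has the quadratic form
$$
F^2+(\bar x-\sqrt sAF)^2+2\Big(\sum_jx_j^2-\bar x^2\Big)+\sum_i\big(x_i'-\beta F-\sqrt\theta h_i(\bar x-\sqrt sAF)\big)^2 .
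$$
Its off-diagonal entries are as follows.

| Pair | Entry |
|---|---|
| $x'_i,\ x'_{i'}$ | $0$ |
| $x'_i,\ x_j$ | $-h_i\sqrt{\theta/s}$ |
| $x_j,\ x_{j'}$ | $(\theta-1)/s$ |
| $x'_i,\ F$ | $h_iA\sqrt{\theta s}-\beta$ |
| $x_j,\ F$ | $\beta\sqrt{\theta k/s}-(1+\theta)A$ |

The entries under $Q_*$ follow by putting $\theta=0$ in the table, and they are all nonpositive.

Let $\mathcal A_*$ be the active set under $Q_*$, and suppose that its members are null under every $Q_{\mathcal H}$. Put $\psi:=|\widehat{\mathcal A}\cap\mathcal A_*|/\max\{1,|\widehat{\mathcal A}|\}$. Under each $Q_{\mathcal H}$, we have $\psi\le\mathrm{FDP}$. Under $Q_*$, we have $\mathbf 1\{\widehat{\mathcal A}\ne\varnothing\}=\mathrm{FDP}+\psi$. Since $0\le\psi\le1$, FDR control under all these laws implies
$$
\mathbb P_*(\widehat{\mathcal A}\ne\varnothing)\le2\alpha+\mathrm{TV}\big(\bar Q,Q_*^{\otimes n}\big)\le2\alpha+\tfrac12\sqrt{\chi^2\big(\bar Q\,\|\,Q_*^{\otimes n}\big)}. \tag{10}
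$$

*Proof of (ii).* Choose
$$
A=\frac1{2\tau},\quad\beta=\frac2D,\quad\theta=\frac{\kappa}{20}\sqrt{\frac{s\ell}{n}},\quad k=\Big\lfloor\frac{s\kappa^2}{16\theta}\Big\rfloor,\quad B=\beta\sqrt{\theta k}.
$$
Then $A\ge1\ge\beta$, $A/\beta=\kappa/4$, and $\theta\le1/10$. Moreover, $s\kappa^2/32\le\theta k\le s\kappa^2/16$, so $\sqrt{s/2}\,A\le B\le\sqrt sA$.

The last entry of the table is negative because $B\le\sqrt sA$. The fourth is negative because $h_i^2A^2\theta s\le2\theta^2\beta^2$. By (9), all weights are nonnegative, and $F,x_1,\dots,x_s$ are null under $Q_{\mathcal H}$. Every stock has correlation at least $\beta/2=1/D$ with $F$. Thus, all these models lie in $\mathcal G$ and have $D(\Sigma)\le D$, and (10) applies.

Under $Q_*$, the conditional variance of $x_j$ given the other stocks is $1/(2-1/s)\in[1/2,1]$. Also, $\operatorname{Var}(x_j)\le2A^2$. Hence, for $j\le s$,
$$
\tau_j^2\ge\frac1{4A^2}=\tau^2,\qquad\sigma_j^2\ge\frac{1-\theta^2}{1+B^2}\ge\frac{\tau^2}s,\qquad\rho_j^2\ge\frac{\theta^2}{2s}=\frac{\kappa^2\ell}{800\,n}.
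$$
Finally, $m\ge p/2$, and
$$
\frac{5n\theta}k\le\frac{160n\theta^2}{s\kappa^2}\le\frac\ell2,\qquad k^2\le\frac{2ns\kappa^2}\ell\le me^{-\ell}.
$$
In particular, $k\le m$. Lemma 2 gives $\chi^2\le\exp(e^{-\ell/2})-1\le2e^{-\ell/2}$, and (10) proves (ii).

*Proof of (iii).* Choose $s=A=\beta=1$, $\theta=B=1/10$, and $k=n$. Under $Q_*$, only $x_1$ is active, $\rho_1=1/10$, and the model lies in $\mathcal G(1,2,1/2)$. Under $Q_{\mathcal H}$, the stock $x_1$ is null. Only the weight of $F$ can be negative, and only the table entry for $(x_1,F)$ can be positive. Lemma 2 gives $\chi^2\le\exp(n^2e^{1/2}/m)-1\to0$, so (10) proves (iii). ∎

### C. The Detection Boundary

Consider the members of $\mathcal G(s,D,\tau)$ with $\min_{j\in\mathcal J}\sqrt n\rho_j\ge b$. Call $b$ *attainable* if some selector with $\mathrm{FDR}\le\alpha$ on $\mathcal G$ has $\mathbb E|\widehat{\mathcal A}\cap\mathcal J|/s\to1$ uniformly over them.

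**Corollary 1 (Minimax boundary).** *Let $\alpha<1/2$, $p\ge n\to\infty$, and $s\kappa^2\log^3p=o(n)$.*

*(a) Suppose that $p/n\to\infty$ and $p/n\ge(s\kappa^2)^2$, and put*
$$
b^*:=\sqrt{\log p}+\kappa\sqrt{\log(p/n)} .
$$
*There are absolute constants $0<c<C$ such that $Cb^*$ is attainable and $cb^*$ is not.*

*(b) Suppose that $\kappa^2\log\big((1+p/n)\log p\big)=o(\log(p/s))$. For every fixed $\delta\in(0,1)$, the level $(1+\delta)\sqrt{2\log(p/s)}$ is attainable. The level $(1-\delta)\sqrt{2\log(p/s)}$ is not, even with known $\Sigma$.*

*Mode II of Algorithm 1 attains both upper bounds. For bounded $s$, so do the other modes, with $C$ depending on $s$.*

*Proof.* The side condition of Theorem 2 holds on $\mathcal G(s,D,\tau)$. We have $\kappa_j\le\kappa$ in mode II and $\kappa_j\le\sqrt s\kappa$ in every mode.

In (a), $\log(p/s)\ge\frac12\log p$ and $\ell\ge\frac12\log(p/n)$, so Theorem 4(i) and (ii) give the lower bound. The upper bound follows from (4) once $\kappa^2\log\log p=O(b^{*2})$. If $p/n\ge\log p$, this holds because $\log\log p\le\log(p/n)$. Otherwise, it holds because $\kappa^2\le\sqrt{\log p}$.

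In (b), the right side of (4) is $(1+\delta+o(1))\sqrt{2\log(p/s)}$ with $\delta$ arbitrary. Theorem 4(i) gives the converse. ∎

Part (b) covers bounded $\kappa$ with $p=n^{1+o(1)}$ and $s\le p^{1-\delta}$. In this regime, knowing the covariance does not improve the leading constant.

The factor $D\sqrt{\log p}$ in Theorem 3 is also optimal when $p\ge n^3$. To see this, take $s=1$ and $\tau=1/2$ in Theorem 4(ii). There, $\ell\ge\frac13\log p$ and $\mathbb E[\operatorname{sign}(y_1)\xi_1]\ge\theta/2$.

## VI. Conclusion

Nonnegative index weights or nonnegative partial correlations suffice for finite-sample FDR control in any dimension, without knowledge of the dependence. For Gaussian returns, the cost of this missing knowledge is governed by the maximum diversification ratio, and the hedged selector attains the resulting minimax boundary.

The power results are asymptotic and assume Gaussian returns. The boundary remains open outside the two regimes of Corollary 1, and tracking error has not been analyzed. The constants are also conservative: the test needs $n\ge32\log(2p)$, so it selects nothing on the 60-day windows used in [1]. Sharper noise bounds for short windows are a natural next step.
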